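# Hard Attention as Rounded Soft Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Yang, Strobl, Chiang and Angluin that any average-hard attention transformer is approximated by the softmax transformer with the same parameters, at a temperature only logarithmically smaller than the gap in its attention scores. First, we observe that average-hard attention is softmax with its exponentials rounded down, so the two transformers evaluate a single constant-depth circuit, one exactly and the other with small rounding errors. Second, we bound the effect of those errors by a three-case induction on real numbers. The proof relies on no outside results.

## 1 Introduction

Attention in a transformer (Vaswani et al., 2017) converts scores into weights and uses the weights to average a list of vectors. In practice the conversion is done by softmax, which gives some weight to every unmasked position. Theoretical constructions often use *average-hard* attention instead (Pérez et al., 2019), which divides the weight equally among the positions with the highest score.

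Yang et al. (2026, Theorem 26) proved a general theorem connecting the two. Suppose that on inputs of length $n$, an average-hard attention transformer has embeddings bounded by $x_{\max}(n)$, and every non-maximal score trails the maximum by at least $\gamma(n)\le 1$. Then softmax attention, with the same parameters and a temperature satisfying

$$\frac1{\tau(n)}\in O\left(\frac1{\gamma(n)}\log\frac{n\,x_{\max}(n)}{\gamma(n)}\right),\tag{1}$$

reproduces its output to any prescribed inverse-polynomial accuracy.

Their proof uses seven lemmas. Six of them bound affine maps, activations, and the errors in feed-forward networks, scores, weights, and weighted sums. The bound for weights combines a softmax–hardmax estimate of Edelman et al. (2022) with a perturbation estimate for softmax. The seventh lemma assembles these into a recurrence over layers, which is then summed and solved for $\tau$. Svete et al. (2026) and Brösamle and Eckstein (2026) likewise compare softmax with hardmax and propagate the error, in limited precision.

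In this paper, we ask: *How much of this analysis does the theorem need?* Our answer draws on three existing ideas.

1. Implementations of softmax subtract the maximum score before exponentiating (Blanchard et al., 2019). The denominator is then at least $1$, a fact used in error analysis by Yin and Gao (2026), for example.
2. In finite precision, small exponentials underflow to zero, and softmax becomes hard attention. This is used in constructions by Li et al. (2024), Qiao et al. (2026), and Zhou and Lu (2026).
3. A softmax transformer can be compared with a rounded copy of itself one operation at a time, as Chiang (2025, Theorem 14) does for bounded activations.

The theorem concerns exact real arithmetic, where nothing underflows. Our contribution is to treat the *hard* transformer as the rounded copy of the soft one (§3.1). One elementary lemma about circuits (§3.2) then gives the theorem (§4). We never estimate the distance between softmax and hardmax, and we need no perturbation estimate for softmax, no matrix norms, and no assumption that intermediate errors stay small. Other architectures follow from the same proof (§5).

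Yang et al. also give constructions for particular temporal logics. These are independent of the general theorem, and we do not revisit them.

## 2 Preliminaries

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$, and let $\log$ be the natural logarithm. A function $f$ is *1-Lipschitz* if $|f(a)-f(b)|\le|a-b|$ throughout its domain.

### 2.2 Transformers

We use the model of Yang et al. (2026).

**Input.** A string $w_1\cdots w_n$ over a finite alphabet is embedded as vectors $\mathbf x_i=\mathrm{WE}(w_i)+\mathrm{PE}_n(i)\in\mathbb R^d$. The word and position embeddings are arbitrary. Let $x_{\max}(n)$ be the least number that is at least $1$ and bounds the absolute values of all their entries, over all strings of length $n$.

**Transformer layers.** Each of $L$ layers maps $(\mathbf h_1,\dots,\mathbf h_n)$ to $(\mathbf h'_1,\dots,\mathbf h'_n)$ by

$$
\begin{aligned}
s_{ij}&=(\mathbf W^{(\mathrm Q)}\mathbf h_i)^\top(\mathbf W^{(\mathrm K)}\mathbf h_j)/\sqrt{d_{\mathrm k}}\qquad(j\in J_i)\\
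\alpha_{i,*}&=\mathcal S(s_{i,*})\\
\mathbf c_i&=\mathbf h_i+\textstyle\sum_{j\in J_i}\alpha_{ij}\mathbf W^{(\mathrm V)}\mathbf h_j\\
\mathbf h'_i&=\mathbf c_i+\mathbf W_2\,\mathrm{ReLU}(\mathbf W_1\mathbf c_i+\mathbf b_1)+\mathbf b_2 .
\end{aligned}\tag{2}
$$

Queries and keys have dimension $d_{\mathrm k}$, and $\mathbf W_1$ has $d_{\mathrm f}$ rows. The set $J_i$ of unmasked positions is $[n]$, $\{1,\dots,i\}$, or $\{i,\dots,n\}$. Each layer has its own mask and parameters. The depth, dimensions and parameters do not depend on $n$. The first layer receives $(\mathbf x_1,\dots,\mathbf x_n)$, and the last returns the output $(\mathbf y_1,\dots,\mathbf y_n)$.

**Weighting function.** We compare two choices of $\mathcal S$.

**Definition 1.** For a score vector $\mathbf s$, let $I=\{j\mid s_j=\max\mathbf s\}$. For a temperature $\tau>0$, define

$$[\operatorname{softmax}_\tau\mathbf s]_j=\frac{e^{s_j/\tau}}{\sum_k e^{s_k/\tau}},\qquad[\operatorname{ahardmax}\mathbf s]_j=\begin{cases}1/|I|&j\in I\\0&j\notin I.\end{cases}$$

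An AHAT is a transformer $T$ with $\mathcal S=\operatorname{ahardmax}$. Replacing $\mathcal S$ by $\operatorname{softmax}_\tau$ in every layer gives the *corresponding $\tau$-SMAT* $\hat T$, whose outputs we write as $\hat{\mathbf y}_i$.

**Definition 2.** A score vector $\mathbf s$ has *gap* $\gamma>0$ if each $s_j$ either equals $\max\mathbf s$ or is at most $\max\mathbf s-\gamma$. An AHAT has gap $\gamma(n)$ if all the score vectors $s_{i,*}$ that it computes on strings of length $n$ do.

## 3 Basic Approximations

### 3.1 Rounded Exponentials

We begin by writing both weighting functions in the same form.

**Lemma 3.** *For any score vector $\mathbf s$ and any $\tau>0$, let $u_j=e^{(s_j-\max\mathbf s)/\tau}$. Then*

$$[\operatorname{softmax}_\tau\mathbf s]_j=\frac{u_j}{\sum_k u_k},\qquad[\operatorname{ahardmax}\mathbf s]_j=\frac{\lfloor u_j\rfloor}{\sum_k\lfloor u_k\rfloor},\tag{3}$$

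*and both denominators are at least $1$. If $\mathbf s$ has gap $\gamma$, then $0\le u_j-\lfloor u_j\rfloor\le e^{-\gamma/\tau}$.*

*Proof.* The factor $e^{-(\max\mathbf s)/\tau}$ cancels in the first fraction. If $s_j$ is maximal, as it is for at least one $j$, then $u_j=\lfloor u_j\rfloor=1$. Otherwise $\lfloor u_j\rfloor=0$, and a gap of $\gamma$ gives $u_j\le e^{-\gamma/\tau}$. ∎

### 3.2 Rounding Errors in Circuits

Next, we bound how far rounding errors can grow in a computation of small depth.

**Definition 4.** A *circuit* is a finite directed acyclic graph whose leaves hold real numbers. Every other node, or *gate*, computes one of the following:

- the sum or the maximum of its operands;
- the product of two operands;
- $f(a)$ for one operand $a$, where $f$ is a 1-Lipschitz function from an interval into $[0,1]$ (a *squashing gate*).

The *depth* of a node is the length of the longest path to it from a leaf. A *$\delta$-run* evaluates the circuit exactly, except that a squashing gate may return any number in $[0,1]$ within $\delta$ of $f(a)$. The operand $a$ must lie in the domain of $f$. An *exact run* is a $0$-run.

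**Lemma 5.** *Let $M\ge2$ bound the absolute value of every leaf and the number of operands of every gate. Suppose a node of depth at most $r$ has value $g$ in a $\delta$-run and $\hat g$ in an exact run. Then*

$$|g|,\,|\hat g|\le M^{3^r}\qquad\text{and}\qquad|g-\hat g|\le M^{3^r}\delta .$$

*Proof.* We use induction on $r$. Leaves satisfy both bounds. Consider a gate whose operands satisfy them with $B=M^{3^{r-1}}\ge M$.

- A sum or maximum has at most $B$ operands. So $|g|,|\hat g|\le B^2$ and $|g-\hat g|\le B^2\delta$.
- A product has $|g|,|\hat g|\le B^2$ and $|ab-\hat a\hat b|\le|a|\,|b-\hat b|+|\hat b|\,|a-\hat a|\le2B^2\delta$.
- A squashing gate has $g,\hat g\in[0,1]$ and $|g-\hat g|\le\delta+|f(a)-f(\hat a)|\le(1+B)\delta$.

Since $B\ge2$, in every case both bounds hold with $B^3=M^{3^r}$. ∎

## 4 Average-Hard Attention

We prove the theorem for every accuracy and every sufficiently low temperature, and then read off (1).

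**Theorem 6.** *For every AHAT $T$ with gap $\gamma(n)$, there is a constant $C$ with the following property. Given $n\ge1$ and $\epsilon>0$, let*

$$N=\max\{2,\ n,\ x_{\max}(n),\ 1/\gamma(n),\ 1/\epsilon\}.$$

*If $1/\tau\ge(C\log N)/\gamma(n)$, then on every input of length $n$, the corresponding $\tau$-SMAT $\hat T$ satisfies $\|\mathbf y_i-\hat{\mathbf y}_i\|_1\le\epsilon$ for all $i\in[n]$.*

*Proof.* Fix an input of length $n$, and write $\gamma=\gamma(n)$. Define $t$ by $1/\tau=(t\log N)/\gamma$, so that

$$e^{-\gamma/\tau}=N^{-t}\qquad\text{and}\qquad1/\tau\le tN^2 .$$

We must show that the error is at most $\epsilon$ whenever $t$ exceeds a constant depending only on $T$.

**Step 1: Circuit.** Write out (2) coordinate by coordinate, computing the weights by the first formula in (3). The result is a circuit. Indeed, $\mathrm{ReLU}(a)=\max(a,0)$, and the only operations other than sums, maxima and products are

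$$a\mapsto e^a\ \text{ on }(-\infty,0]\qquad\text{and}\qquad a\mapsto1/a\ \text{ on }[1,\infty),$$

both of which are squashing gates. Each layer adds at most $20$ to the depth: $5$, $8$, $2$ and $5$ for the four lines of (2).

The leaves are the entries of the $\mathbf x_i$, the parameters, and the numbers $0$, $-1$, $1/\sqrt{d_{\mathrm k}}$ and $1/\tau$. Let $p$ bound the absolute values of the parameters as well as $\max(d,d_{\mathrm k},d_{\mathrm f})+2$. No gate has more than $\max(p,n+1)$ operands. So if $t\ge p$, we may take $M=tN^2$ in Lemma 5.

**Step 2: Round.** By Lemma 3, evaluating this circuit exactly computes $\hat T$, and evaluating it with every exponential rounded down computes $T$. In both evaluations, the exponents are at most $0$ and the denominators are at least $1$. The scores in the second evaluation are those of $T$, so they have gap $\gamma$. By Lemma 3 again, the second evaluation is therefore an $N^{-t}$-run.

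**Step 3: Compare.** Let $A=3^{20L}$ and suppose $t\ge\max(p,2A+1)$. Applying Lemma 5 to the $d$ output coordinates at position $i$ gives

$$\|\mathbf y_i-\hat{\mathbf y}_i\|_1\ \le\ d\,(tN^2)^AN^{-t}\ =\ \frac1N\cdot d\,t^AN^{2A+1-t}\ \le\ \epsilon\cdot d\,t^A\,2^{2A+1-t}.$$

The factor multiplying $\epsilon$ depends only on $d$, $L$ and $t$, and it tends to $0$ as $t\to\infty$. Choose $C\ge\max(p,2A+1)$ so that it is at most $1$ for all $t\ge C$. ∎

Tied scores need no separate treatment. Errors from earlier layers may break ties in $\hat T$, but we only ever round exponentials, or appeal to the gap, in the computation of $T$.

**Corollary 7** (Yang et al., 2026, Theorem 26). *Let $T$ be an AHAT with gap $\gamma(n)\le1$, and let $\epsilon(n)\in\Omega(1/\mathrm{poly}(n))$ be positive. There is a temperature function $\tau(n)$ satisfying (1) for which $\|\mathbf y_i-\hat{\mathbf y}_i\|_1\le\epsilon(n)$ on every input of length $n$ and at every position $i$.*

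*Proof.* Apply Theorem 6 with $\epsilon=\epsilon(n)$ and $1/\tau(n)=(C\log N)/\gamma(n)$. For some constant $b\ge1$ and all $n\ge2$, we have $1/\epsilon(n)\le n^b$, and hence $N\le(n\,x_{\max}(n)/\gamma(n))^b$. ∎

The normalization $\gamma(n)\le1$ is also that of Yang et al., whose proof begins by replacing $\gamma(n)$ with $\min(\gamma(n),1)$. Without it, the logarithm in (1) could be negative. Theorem 6 itself allows every positive gap.

For fixed $p$, Step 3 permits $C\in O(A\log A)\subseteq2^{O(L)}$, which agrees with the exponential dependence on depth that Yang et al. report. Appendix A, which is not needed for the results above, lowers this to $O(L^2)$.

## 5 Some Applications

**Polynomial gaps.** Suppose $\gamma(n)=1/n^k$ and $x_{\max}(n)$ is polynomially bounded. Corollary 7 then gives $1/\tau(n)\in O(n^k\log n)$. This is the case that Yang et al. apply, with $k=3$, to S-RASP programs and Dyck languages.

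**Other architectures.** Outside the weighting function, the proof uses only that a layer is a constant-depth circuit with suitably bounded leaves and operand counts. So Theorem 6 continues to hold, with a different constant and with $\gamma(n)$ the gap of the modified AHAT, if we allow any of the following.

- Multiple heads and gated feed-forward networks. These add only sums and products.
- The GELU and SiLU activations. Each has the form $a\cdot f(a)$, where $f$ is the standard normal distribution function or the logistic function. Both are squashing gates.
- Layer normalization with a fixed constant $\eta>0$ added to the variance $v$. Here $1/\sqrt{v+\eta}=\eta^{-1/2}f(v/\eta)$, where $f(a)=(1+a)^{-1/2}$ on $[0,\infty)$ is a squashing gate. Computing $v$ as a mean of squares keeps it nonnegative in both runs.

## 6 Conclusion

*How much analysis does the simulation of hard attention by soft attention need?* One identity and one induction suffice. A gap of $\gamma$ makes average-hard attention an evaluation of softmax with rounding errors of at most $e^{-\gamma/\tau}$, and a circuit of constant depth magnifies these errors only polynomially. The logarithm in (1) pays for that polynomial. The argument does not cover layer normalization with $\eta=0$, which is not Lipschitz-continuous.

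## A Dependence on Depth

**Proposition 8.** *For fixed $p$, Theorem 6 holds with $C\in O(L^2)$.*

*Proof.* We keep the notation of Theorem 6, with $t\ge p$. In both runs, the attention weights are nonnegative and sum to $1$. So there is a $K\ge2$, depending only on $p$, such that if the input entries of a layer are bounded by $H\ge1$, then the entries of its queries, keys, values, vectors $\mathbf c_i$, and feed-forward computation are bounded by $KH$. Across all layers, these entries are therefore bounded by $K^LN$, and the query–key inner products by $pK^{2L}N^2$. It follows that $B=2pK^{2L}tN^4$ bounds every node and every operand count.

With this fixed $B$, the three cases of Lemma 5 show that operand errors of at most $E\delta$, where $E\ge1$, lead to a gate error of at most $2BE\delta$. Thus, for $t\ge80L+1$,

$$\|\mathbf y_i-\hat{\mathbf y}_i\|_1\le d\,(2B)^{20L}N^{-t}\le\epsilon\cdot d\,(4pK^{2L}t)^{20L}\,2^{80L+1-t}.$$

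The logarithm of the factor multiplying $\epsilon$ is $O(L^2+L\log t)-t\log2$. This is negative for all $t\ge cL^2$, where $c$ is a sufficiently large constant depending only on $p$. ∎
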